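# A Simpler Proof of the Empirical Variance Bounds for Hashed Block Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Zhang and Wang (KDD 2022) estimate the variance of a table column by the median of the sample variances of several blocks. Their main theorem is an explicit confidence interval for independent blocks whose entries are 4-wise independent. The known derivations compute the variance of a sample variance from mixed fourth moments.

We replace this computation by a deterministic inequality, obtained by deleting one entry from the block. The resulting proof uses only the least-squares property of the mean and Markov's inequality. It gives the same interval for the same estimator, with the same constants and failure probability, and needs only pairwise independence inside a block. The guarantees for $\epsilon$-approximate and top-$k$ queries follow.

## CCS CONCEPTS

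• **Theory of computation → Design and analysis of algorithms.**

## KEYWORDS

Empirical Variance; Block Sampling; Pairwise Independence

## 1 INTRODUCTION

Query optimizers and feature selection routines often need the variance of a column that is too large to scan. Independent sampling gives error bounds but scatters memory accesses. Reading blocks is cheaper, but the entries of a block may be dependent. Chen, Zhang and Wang [3] show that 4-wise independence inside each block is enough. Their main theorem (Theorem 1 of [3]) is a confidence interval, on which their query algorithms rest.

The substantial step in that theorem is to bound the variance of the sample variance $\hat\sigma^2$ of a block $X_1,\dots,X_b\in[0,1]$. The square of $\hat\sigma^2$ contains products of up to four different entries. The usual proof sorts these products by which indices coincide and evaluates each kind. This is where 4-wise independence enters.

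We avoid expanding the square. With $Z=b\hat\sigma^2$ and $\mu$ the column mean, every block satisfies

$$Z(Z-1)\le\sum_{i\ne j}(X_i-\mu)^2(X_j-\mu)^2 .$$

Each term on the right involves only two entries and has expectation $\sigma^4$. Hence $\operatorname{Var}(\hat\sigma^2)\le\sigma^2(1-\sigma^2)/b$, which is slightly stronger than the bound used in [3]. The standard median argument then gives the theorem. The complete proof is in Appendix B.1 and uses no lemma of [3].

As in the proof in [3], the independence conditions concern the sampled blocks. They cannot be replaced by the sole assumption that the table was stored using one 4-wise independent hash function, since under that reading the theorem is false. Appendix A, which the main proof does not use, gives a counterexample and a substitute guarantee.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A table has $n'$ records, each with a key and $h$ attributes valued in $[0,1]$. A predicate selects $n\ge2$ of them, and $\theta=n/n'$. For a fixed attribute, $\mu$ and $\sigma^2$ are the mean and variance of its value on a uniformly random selected record.

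**Definition 1 (Block sample).** A *block sample* consists of $r$ lists of $b$ records, called blocks, such that:

- **(A)** the keys in each block are pairwise independent, and each is uniform over the selected records;
- **(B)** the blocks are mutually independent.

An attribute is a function of the key. The values in a block are therefore pairwise independent, with mean $\mu$ and variance $\sigma^2$.

The analysis in [3] rests on the stronger, 4-wise form of (A) in its Lemmas 3 and 4, and implicitly on (B) in its Lemma 5. For running times we follow its accounting, in which a sampled record costs $O(1/\theta)$ visited records in expectation.

**Definition 2 (Approximate queries).** An *$\epsilon$-approximate answer* is a number within $\epsilon$ of $\sigma^2$. An *approximate top-$k$ answer* is a list of $k$ attributes, each with an $\epsilon$-approximate answer, such that the last estimate is also within $\epsilon$ of the $k$-th largest variance.

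### 2.2 Existing Solutions

**The original proof.** Lemma 4 of [3] is Chebyshev's inequality with the bound

$$\operatorname{Var}(\hat\sigma^2)\le\frac{\sigma^2}{b}\Big(1-\frac{b-3}{b-1}\sigma^2\Big).\tag{1}$$

This is the classical formula for the variance of the sample variance, with the fourth central moment $\mu_4$ bounded by $\sigma^2$ (see Section 3.5 of [3]). The details are deferred there to a technical report, which we have not consulted.

**Orthogonal decomposition.** The shortest earlier route to (1) that we know is Hoeffding's decomposition [4], used for medians of U-statistics in [7]. With $Y_i=X_i-\mu$, one writes

$$\hat\sigma^2-\sigma^2=\frac1b\sum_i(Y_i^2-\sigma^2)-\frac{2}{b(b-1)}\sum_{i<j}Y_iY_j .$$

One then squares, checks that five kinds of cross terms have mean zero, evaluates two kinds of diagonal terms, and bounds $\mu_4$.

**What can be removed.** These routes find an exact fourth-moment formula only to relax it, and the formula needs the joint law of four entries. Our argument has no cross terms and no $\mu_4$. The only mixed moments it evaluates are $\mathbb E(X_i-X_j)^2$ and $\mathbb E\,Y_i^2Y_j^2$.

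## 3 OUR SOLUTION

The idea is to treat $Z=b\hat\sigma^2$ like a count. If a block consists of zeros and a few ones, then $Z$ is close to the number $K$ of ones, and $K(K-1)$ counts ordered pairs of ones. Such a sum over pairs is what pairwise independence controls. We show that the relation survives as an inequality for every block. The proofs are in Appendix B.

### 3.1 Estimator of Empirical Variance

The sample variance of a block with average $\hat\mu$ is

$$\hat\sigma^2=\frac1{b-1}\sum_i(X_i-\hat\mu)^2=\frac1{b(b-1)}\sum_{i<j}(X_i-X_j)^2 .$$

**Lemma 1.** *Let $b\ge2$, let $X_1,\dots,X_b\in[0,1]$, and let $\mu$ be any real number. Put $Z=b\hat\sigma^2$ and $w_i=(X_i-\mu)^2$. Then*

$$Z(Z-1)\le\sum_i\sum_{j\ne i}w_iw_j .$$

Taking expectations gives the following replacement for (1).

**Lemma 2.** *If $X_1,\dots,X_b\in[0,1]$ are pairwise independent with mean $\mu$ and variance $\sigma^2$, then $\mathbb E\hat\sigma^2=\sigma^2$ and $\operatorname{Var}(\hat\sigma^2)\le\sigma^2(1-\sigma^2)/b$.*

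**Lower and upper bounds.** Let $\tilde\sigma^2$ be a median of the sample variances of the $r$ blocks.

**Theorem 1.** *Let $0<p'_f<1$ and $a=\ln(1/p'_f)$. Take a block sample with $b\ge3$ and $r>2a$, and put $d=\frac12-\sqrt{\frac a{2r}}$. Fix $c\in[0,1]$. With probability at least $1-p'_f$, the variance $\sigma^2$ lies between the two numbers*

$$\underline\sigma^2,\ \overline\sigma^2=\frac{2bd\tilde\sigma^2+1\mp\sqrt{1+4bd\tilde\sigma^2(1-c\tilde\sigma^2)}}{2(bd+c)} .$$

**Remark.** The choice $c=\frac{b-3}{b-1}$ is Theorem 1 of [3]. The restrictions on $r$ and $b$ are implicit there: its proof needs $d>0$, and its upper bound is negative when $b=2$. The choice $c=1$ gives a slightly smaller interval, which has the form of Wilson's score interval [13].

### 3.2 $\epsilon$-Approximate Query

**Algorithm.** We use the doubling scheme of [3]. Let $0<\epsilon\le1$ and $0<p_f\le\frac12$, and fix a constant initial block size $b_0\ge3$. Let $i_{\max}$ be the least $i\ge1$ with $2^{i-1}b_0\ge6/\epsilon^2$. Set $p'_f=p_f/i_{\max}$, $r=\lceil4.5a\rceil$ and $b=b_0$.

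1. Draw a block sample and compute the interval of Theorem 1.
2. If its length is at most $2\epsilon$, return its midpoint. Otherwise double $b$ and repeat.
3. As soon as $n'$ records have been visited, stop sampling and compute the answer exactly.

**Theorem 2.** *The output is an $\epsilon$-approximate answer with probability at least $1-p_f$.*

**Theorem 3.** *The expected running time is*

$$O\Big(\min\Big\{n',\ \frac{\log(\log n/p_f)}{\epsilon^2\theta}\Big\}\Big).$$

**Remark.** The pseudo-code of [3] takes $i_{\max}=\lceil\log_2(n'/b_0)\rceil$, which also bounds the number of rounds. Our proofs cover that choice with $\log n'$ in place of $\log n$. The choice above gives the $\log n$ stated in [3].

### 3.3 Approximate Top-$k$ Query

**Algorithm.** Again following [3], run the same scheme on all attributes with $p'_f=p_f/(h\,i_{\max})$. In each round, let $R$ consist of the $k$ remaining attributes with the largest upper bounds, listed by decreasing lower bound. If all their intervals have length at most $2\epsilon$, return $R$ with the midpoints. Otherwise discard every attribute whose upper bound is below the $k$-th largest lower bound, and continue.

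**Theorem 4.** *The output is an approximate top-$k$ answer with probability at least $1-p_f$.*

**Theorem 5.** *The expected running time is*

$$O\Big(\min\Big\{hn',\ \frac{h\log(h\log n/p_f)}{\epsilon^2\theta}\Big\}\Big).$$

## 4 RELATED WORK

The estimator, the interval and the query algorithms are due to Chen, Zhang and Wang [3]. Amplification by medians goes back at least to Jerrum, Valiant and Vazirani [5]; see also Alon, Matias and Szegedy [1]. The tail calculation we use for it is standard. Joly and Lugosi [6] and Laforgue, Clémençon and Bertail [7] apply medians to U-statistics. Benhamou [2] gives a direct moment expansion for the variance of the sample variance.

The closest idea to Lemma 1 is that of Maurer and Pontil [10]. They also study $b\hat\sigma^2$ one coordinate at a time, and observe that one entry changes it by at most $1$. They then verify a self-bounding condition and apply a concentration theorem for fully independent variables. Our inequality (4) below is a relative of their observation. We multiply it by a least-squares bound instead of applying a concentration theorem. We have not found Lemma 1, or Lemma 2 under pairwise independence, in the literature.

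Martinez-Taboada and Ramdas [9] give sharp empirical Bernstein bounds for the variance. Lampert, Ralaivola and Zimin [8] give bounds in terms of a measure of dependence. Thorup [11] shows that pairwise independent hashing suffices for bottom-$k$ sampling.

## 5 CONCLUSION

The fourth-moment computation behind the confidence interval of [3] can be replaced by the product of two least-squares bounds. No constant is lost, and the independence needed inside a block drops from 4-wise to pairwise.

## A SUPPLEMENTARY RESULTS ON THE SAMPLING MODEL

The implementation in [3] orders the table once by a 4-wise independent hash function. It reads cyclically consecutive records from random positions, resampling among records with equal hash values.

Definition 1 and its 4-wise form idealize this procedure. For example, with two records, $b=2$ and at least three hash values, a block contains both records with probability at least $2/3$, whereas (A) requires $1/2$. Also, all blocks share one hash function, so (B) need not hold. No proof can close this gap in general.

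**Proposition 1.** *The conclusion of Theorem 1 can fail for this implementation.*

*Proof.* Let $n=n'>4096$ be prime. Give key $u\in\{0,\dots,n-1\}$ the value $\mathbb 1(u>n/2)$, so that $\sigma^2>1/5$. Hash by a uniformly random polynomial of degree at most $3$ over $\mathbb F_n$, which is 4-wise independent. Take $b=512$, $p'_f=n^{-4}$ and $r=\lceil4.5a\rceil$, so that $d\ge1/6$.

With probability $n^{-3}$ the polynomial is a translation. Then there are no collisions, and at most $2b$ starting positions give a nonconstant block. By Markov's inequality, more than half of the blocks are constant with conditional probability at least $1-4b/n\ge1/2$. In that case $\tilde\sigma^2=0$ and $\overline\sigma^2\le6/512<\sigma^2$. The failure probability is thus at least $n^{-3}/2>p'_f$. □

A single hashed table does support a guarantee with an additional failure term, if whole buckets are read. The proof adapts the second moment calculation of [1, 12].

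**Proposition 2.** *Let $0<\epsilon\le1$, and hash the keys 4-wise independently into $M\le n\epsilon^2/576$ buckets. Draw $r$ buckets uniformly and independently. In each, compute the variance of the selected values, normalized by their number (zero if there are none). The median is within $\epsilon$ of $\sigma^2$ except with probability at most $(3/4)^{r/2}+1/(2M)$.*

For $M=\Theta(n\epsilon^2)$, this reads $rn'/M=O(r/(\epsilon^2\theta))$ records in expectation.

*Proof.* For a selected record $u$ with value $x_u$, let $v_u=(1,\ x_u-\mu,\ (x_u-\mu)^2-\sigma^2)$, so that $\|v_u\|^2\le3$. Put $m=n/M$. Let $G_l$ be the sum of the $v_u$ in bucket $l$, minus $(m,0,0)$. Then

$$\sum_l\|G_l\|^2=\sum_{u,u'}\Big(\mathbb 1(u,u'\text{ share a bucket})-\frac1M\Big)\langle v_u,v_{u'}\rangle .$$

The diagonal contributes at most $3n$. The collision indicators of distinct unordered pairs are pairwise independent, so the remainder has mean zero and variance at most $18n^2/M$. By Chebyshev's inequality, the total is at most $9n$ except with probability at most $1/(2M)$.

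Fix a hash function with total at most $9n$. At least three quarters of the buckets have $\|G_l\|\le6\sqrt m\le\epsilon m/4$. Such a bucket holds $N_l\ge m/2$ selected records, and its variance differs from $\sigma^2$ by

$$\big|G_{l,3}/N_l-(G_{l,2}/N_l)^2\big|\le\epsilon/2+\epsilon^2/4\le\epsilon .$$

The calculation (5) below, with $d=1/4$, bounds the conditional failure probability of the median by $(3/4)^{r/2}$. □

## B PROOFS

### B.1 The Main Theorem

We use the least-squares property of the mean. For reals $z_1,\dots,z_m$ with average $\bar z$, and every real $t$,

$$\frac1m\sum_{j<k}(z_j-z_k)^2=\sum_j(z_j-\bar z)^2\le\sum_j(z_j-t)^2 .\tag{2}$$

**Proof of Lemma 1.** Applying (2) to the whole block with $t=\mu$ gives

$$Z\le\frac b{b-1}\sum_iw_i .\tag{3}$$

Now delete entry $i$, and let $Q$ be the left side of (2) for the other $b-1$ entries. Separating the pairs that contain $i$,

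$$(b-1)Z=\sum_{j<k}(X_j-X_k)^2=(b-1)Q+\sum_{j\ne i}(X_j-X_i)^2 .$$

Bound $b-2$ copies of $Q$ by (2) with $t=\mu$, and the last copy with $t=1-X_i$:

$$(b-1)Z\le(b-2)\sum_{j\ne i}w_j+\sum_{j\ne i}\big[(X_j+X_i-1)^2+(X_j-X_i)^2\big].$$

Each bracket equals $2(X_i-\frac12)^2+2(X_j-\frac12)^2$, which is at most $1$. Since $\frac{b-2}{b-1}\le\frac{b-1}b$, we get

$$Z-1\le\frac{b-1}b\sum_{j\ne i}w_j\qquad\text{for every }i.\tag{4}$$

If $0\le Z\le1$, the lemma is trivial. Otherwise (3) and then (4) give

$$Z(Z-1)\le\frac b{b-1}\sum_iw_i\,(Z-1)\le\sum_i\sum_{j\ne i}w_iw_j .\qquad\square$$

**Proof of Lemma 2.** For $i\ne j$, pairwise independence gives $\mathbb E(X_i-X_j)^2=2\sigma^2$ and $\mathbb E\,w_iw_j=\sigma^4$. Hence $\mathbb EZ=b\sigma^2$, and by Lemma 1,

$$\operatorname{Var}Z\le b(b-1)\sigma^4+b\sigma^2-b^2\sigma^4=b\sigma^2(1-\sigma^2).$$

Divide by $b^2$. □

**Proof of Theorem 1.** Call a block *bad* if $bd(\hat\sigma^2-\sigma^2)^2>\sigma^2(1-c\sigma^2)$. Since $c\le1$, Lemma 2 and Markov's inequality show that a block is bad with probability at most $d$. (If $\sigma=0$, no block is bad.)

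Let $N$ count the bad blocks, and let $\lambda=(1-d)/d>1$. By (B) and Markov's inequality for $\lambda^N$,

$$\Pr(N\ge r/2)\le\lambda^{-r/2}\big(1+d(\lambda-1)\big)^r=\big(4d(1-d)\big)^{r/2}.\tag{5}$$

The right side equals $(1-2a/r)^{r/2}\le e^{-a}=p'_f$.

The values of $\hat\sigma^2$ that are not bad form an interval. If $N<r/2$, the median lies in it, so $bd(\tilde\sigma^2-\sigma^2)^2\le\sigma^2(1-c\sigma^2)$. Equivalently,

$$(bd+c)(\sigma^2)^2-(2bd\tilde\sigma^2+1)\sigma^2+bd(\tilde\sigma^2)^2\le0 .$$

The leading coefficient is positive, so $\sigma^2$ lies between the two roots. These are $\underline\sigma^2$ and $\overline\sigma^2$. □

### B.2 The Query Guarantees

These deductions are routine. Those for Theorems 2 and 3 follow [3].

**Proof of Theorem 2.** The choice of $r$ gives $d\ge1/6$. Every sample variance is at most $1/2$. So once $b\ge6/\epsilon^2$,

$$\overline\sigma^2-\underline\sigma^2\le\frac{\sqrt{1+2bd}}{bd}\le\sqrt{\frac3{bd}}\le2\epsilon .$$

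There are therefore at most $i_{\max}$ rounds. By Theorem 1 and a union bound, all their intervals contain $\sigma^2$ with probability at least $1-p_f$. On that event a returned midpoint is within $\epsilon$ of $\sigma^2$. The fallback answer is exact. □

**Proof of Theorem 3.** The cutoff bounds the time by $O(n')$. If $\epsilon^{-2}>n$, then $1/(\epsilon^2\theta)>n'$ and this bound suffices. Otherwise $i_{\max}=O(\log n)$, so $r=O(\log(\log n/p_f))$. The block sizes double and end at $O(\epsilon^{-2})$. Thus $O(r/\epsilon^2)$ records are sampled, each at expected cost $O(1/\theta)$. □

**Proof of Theorem 4.** Again there are at most $i_{\max}$ rounds. With probability at least $1-p_f$, the intervals of all attributes in all rounds are correct. Assume this event. A discarded attribute has smaller variance than $k$ others, so discarding preserves the $k$-th largest variance.

Suppose $R$ is returned, and let $\alpha$ be its last attribute. All $k$ members of $R$ have variance at least $\underline\sigma^2(\alpha)$. Among the remaining attributes, only the other $k-1$ members of $R$ can have variance above $\overline\sigma^2(\alpha)$. So the $k$-th largest variance lies in the interval of $\alpha$. Each returned interval has length at most $2\epsilon$, so the midpoints satisfy Definition 2. □

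**Proof of Theorem 5.** Repeat the proof of Theorem 3 with $O(h)$ work per visited record and $r=O(\log(h\,i_{\max}/p_f))$. Ranking the attributes costs $O(h\log h)=O(hr)$ per completed round, which is absorbed. □
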